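# Imitation and Reinforcement Beyond the 1/N Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

LOKI (Cheng et al., 2018) imitates an expert for a random number of rounds, at most $N$, and then switches to policy gradients. Its guarantee exceeds the expert's cost by a policy class error and a regret term of order $1/N$. We show that reinforcement can remove this regret term. First, we prove that LOKI's policy at the switching time lies within distance $O(N^{-1/2})$ of a random policy that has no regret term, even when the expert is outside the policy class. We then give a reinforcement step whose error is quadratic in this distance. For regular stochastic policies, such as softmax and Gaussian policies, $T$ rollouts replace $1/N$ by $\tilde O(1/(N\sqrt T))$, with no explicit dependence on the dimension. The rate is $\tilde O(N^{-3/2})$ when $T=N$, and $\mathrm{polylog}(1/\varepsilon)$ imitation rounds suffice for accuracy $\varepsilon$ when rollouts are plentiful. In the first-order oracle model, the dependence on $N$, $T$ and the horizon is optimal up to logarithms. Our policy uses a small memory, and we prove that no learner confined to the original policy class attains this rate.

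## 1 INTRODUCTION

An expert can spare a reinforcement learning (RL) agent much of its early trial and error. Online imitation learning (IL) uses the expert by turning policy search into online convex optimization (Ross et al., 2011; Ross and Bagnell, 2014). Because experts are costly to query and often suboptimal, imitation is commonly followed by reinforcement.

Cheng et al. (2018) analyzed this strategy through their algorithm LOKI. It runs mirror descent on an imitation loss until a random time $K\le N$, drawn with probability proportional to $K^d$. Their Theorem 1 states that, for $d\ge1$ and $N\gg d$,

$$
\mathbb E J(\pi_K)\le J(\pi^*)+\frac{C_{\pi^*}}{1-\gamma}\Big(\epsilon^w_{\rm class}+2^{-d}\hat\sigma D_{\mathcal R}+O\Big(\frac{dG^2}{\hat\sigma N}\Big)\Big). \tag{1}
$$

Here $\epsilon^w_{\rm class}$ is the policy class error, $D_{\mathcal R}$ is a Bregman diameter, and the other constants are recalled below. Their Theorem 2 adds to (1) a bound on the progress of the later policy gradient steps. The $1/N$ term passes unchanged into that final guarantee.

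In this paper, we determine how much of the imitation error reinforcement can repair. We keep LOKI's imitation phase and make three contributions.

1. We show that the regret term can be exchanged for a displacement of size $O(N^{-1/2})$ in parameter space (Theorem 1).
2. We give a single reinforcement step, using $T$ rollouts, that replaces the last two terms of (1) by $\tilde O(1/(N\sqrt T))$. The class error keeps its coefficient, and $C_{\pi^*}$ disappears from the rate (Theorem 2).
3. We prove a matching lower bound (Theorem 3).

The second result needs a regular stochastic policy class, and it returns a policy outside that class. Theorem 3 shows that neither feature can be dropped. Table 1 summarizes the rates.

**Table 1: Excess cost beyond the expert's cost and the class error**, for $\mathrm{polylog}(T)\le N\le T$.

| Method | Output | Excess cost |
|---|---|---|
| LOKI (Cheng et al., 2018) | in class | $O(1/N)$, plus a diameter term |
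| Cubic step (Corollary 1) | in class | $O(N^{-3/2}+1/\sqrt{NT})$ |
| Any learner (Theorem 3) | in class | $\Omega(1/\sqrt{NT})$ |
| **Lifted LOKI (Theorem 2)** | with memory | $\tilde O(1/(N\sqrt T))$ |
| Any learner (Theorem 3) | arbitrary | $\Omega(1/(N\sqrt T))$ |

## 2 PROBLEM DEFINITION

We consider a Markov decision process with unknown dynamics, discount factor $\gamma\in(0,1)$ and costs $c(s,a)\in[0,1]$. The accumulated cost of a possibly history-dependent policy $\pi$ is

$$
J(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tc(s_t,a_t),\qquad\text{and we write}\qquad \bar J=(1-\gamma)J\in[0,1].
$$

The policy class consists of stationary policies $\pi_\theta$ with $\theta\in\mathbb R^\nu$. Imitation takes place on a closed convex set $\Theta\subseteq\mathbb R^\nu$. We abbreviate $J(\theta)=J(\pi_\theta)$. The expert $\pi^*$ may be stochastic and suboptimal.

A *rollout* draws a length $n\ge1$ with probability $(1-\gamma)\gamma^{n-1}$, runs the policy for $n$ steps from the initial distribution, and records the last cost $\hat c$. Thus $\mathbb E^\pi\hat c=\bar J(\pi)$. We never reset the system to a chosen state.

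We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a tensor. For a random tensor $X$, we write $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. Finally, $x_\pm=\max\{\pm x,0\}$.

## 3 ORACLES AND POLICY CLASSES

The proofs for this section are in Appendix A.

### 3.1 IMITATION GRADIENTS

Let $R$ be differentiable and 1-strongly convex on $\Theta$ with respect to a norm $\|\cdot\|\ge|\cdot|$. Let $D_R$ be its Bregman divergence. We use the same $R$ in every imitation round.

Running $\pi_\theta$ defines a differentiable per-round cost $l_\theta(\cdot)$ on $\Theta$, usually a surrogate loss averaged over the states that $\pi_\theta$ visits. As in Cheng et al. (2018), each $l_\theta$ is $\sigma$-strongly convex with respect to $R$:

$$
l_\theta(x)\ge l_\theta(y)+\langle\nabla l_\theta(y),x-y\rangle+\sigma D_R(x\|y).
$$

When queried at $\theta$, the imitation oracle returns a vector $g$ with conditional mean $\nabla l_\theta(\theta)$ and $\|g\|_*\le G$. Throughout, we assume one of the following two conditions. Each defines a target cost $J^\circ$.

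**(A) Calibration.** For all $\theta\in\Theta$, $J(\theta)\le J(\pi^*)+\frac{C_{\pi^*}}{1-\gamma}l_\theta(\theta)$. We set

$$
J^\circ=J(\pi^*)+\frac{C_{\pi^*}}{1-\gamma}\epsilon^w_{\rm class},\qquad
\epsilon^w_{\rm class}=\sup_{\{w_i\},\{\theta_i\}}\ \inf_{x\in\Theta}\frac{\sum_iw_il_{\theta_i}(x)}{\sum_iw_i}<\infty .
$$

**(B) Realizability.** $\pi^*=\pi_u$ for some $u\in\Theta$ that minimizes every $l_\theta$. We set $J^\circ=J(\pi^*)$.

Condition (A) follows from LOKI's requirement on the surrogate loss, and $J^\circ$ is then (1) without its last two terms. We take the supremum over positive weights and sequences of every finite length. By Helly's theorem, length $\nu+1$ suffices.

Condition (B) adds an important case. Near a realizable expert, the KL loss is quadratic, whereas $J$ changes linearly unless the expert is a stationary point. The KL loss therefore satisfies (B) but generally violates (A).

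Both conditions provide one fixed point of comparison.

**Lemma 1.** *There are $u\in\Theta$ and $\kappa\ge0$ such that $J(u)\le J^\circ$ and, for all $\theta\in\Theta$,*

$$
\kappa\,(J(\theta)-J^\circ)+\sigma D_R(u\|\theta)\le\langle\nabla l_\theta(\theta),\theta-u\rangle. \tag{2}
$$

### 3.2 REGULAR POLICIES

Our reinforcement step uses one more condition. It concerns only the parametrization.

**(P) Regularity.** There is $B>0$ such that, for all $\theta\in\Theta$, all states $s$ and all $|\delta|\le1/(2B)$, the density of $\pi_{\theta+\delta}(\cdot|s)$ with respect to $\pi_\theta(\cdot|s)$ is

$$
\frac{\pi_{\theta+\delta}(a|s)}{\pi_\theta(a|s)}=1+\sum_{k\ge1}\langle U_k(s,a),\delta^{\otimes k}\rangle .
$$

Here the $U_k$ are symmetric tensors, depending on $\theta$, with $\|U_k(s,a)\|_{L^p}\le(B\sqrt p)^k$ for $a\sim\pi_\theta(\cdot|s)$ and all $p\ge2$.

**Lemma 2.** *Suppose that $f_{\theta+\delta}-f_\theta=\sum_{k\ge1}\langle f^{(k)},\delta^{\otimes k}\rangle$ for $\theta\in\Theta$ and $|\delta|<1/b$. Then (P) holds with $B=6b$ for:*

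1. *softmax policies whose logits $f_\theta(s,a)$ satisfy $|f^{(k)}(s,a)|\le b^k$;*
2. *Gaussian policies with identity covariance whose mean $f_\theta(s)$ has coordinates satisfying $\sum_j|f_j^{(k)}(s)|\le b^k$.*

For example, log-linear policies with features of norm at most $b$ have $B=6b$ in every dimension. Any fixed nondegenerate covariance reduces to the identity by a linear change of the actions.

## 4 IMITATE-THEN-LIFT

The cost $J$ is curved as a function of $\theta$, which limits the length of a policy gradient step. It is linear, however, in the likelihood ratio of the trajectory. We therefore take one long step in the space of likelihood ratios.

### 4.1 ALGORITHM: LIFTED LOKI

---

**Algorithm 1: Lifted LOKI**

**Parameters:** integers $N,T\ge1$, $d\ge2$, $m\ge4$; reals $0<\hat\sigma\le\sigma/2$ and $q\in(0,1]$.

1. Draw $K\in\{1,\dots,N\}$ with $\Pr(K=n)\propto n^d$.
2. *Imitation phase.* Starting from any $\theta_1\in\Theta$, run (3) to obtain $\theta_K$.
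3. *Reinforcement phase.* With probability $q$, collect $T$ rollouts of $\pi_{\theta_K}$ and return the policy $\pi^+$ in (6).
4. Otherwise, run any RL method from $\theta_K$ and return its output $\pi'$.

---

The basic choice is $q=1$. Step 4 lets the guarantee also include LOKI's own reinforcement phase.

**Imitation Phase.** Let $w_n=n^d$ and $W_n=\sum_{j\le n}w_j$. With $g_n$ the oracle's answer at $\theta_n$, we set

$$
\theta_{n+1}=\arg\min_{\theta\in\Theta}\ \langle g_n,\theta\rangle+\frac1{\eta_n}D_R(\theta\|\theta_n),\qquad\eta_n=\frac{w_n}{\hat\sigma W_n}. \tag{3}
$$

This is LOKI's imitation phase with its parameters $N_m=1$ and $N_M=N$.

**Reinforcement Phase.** Fix $\theta=\theta_K$ and put

$$
h=\Big\lceil\frac m{1-\gamma}\Big\rceil,\qquad\rho=\frac1{6Bm^{3/2}\sqrt h},\qquad\tau=8\sqrt{m/T}.
$$

For a history of $n$ steps, define symmetric tensors $S_{n,k}$ by

$$
\prod_{0\le t<\min\{n,h\}}\frac{\pi_{\theta+\delta}(a_t|s_t)}{\pi_\theta(a_t|s_t)}=1+\sum_{k\ge1}\langle S_{n,k},\delta^{\otimes k}\rangle. \tag{4}
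$$

Draw one vector $z\in\mathbb C^\nu$ with independent standard complex Gaussian coordinates, so that $\mathbb E|z_j|^2=1$. It defines a real feature of the history:

$$
\psi_n=\sum_{k=1}^m\rho^k\chi_k(S_{n,k}),\qquad\chi_k(S)=\sqrt{2/k!}\ \mathrm{Re}\,\langle S,z^{\otimes k}\rangle. \tag{5}
$$

Let $\hat F$ be the average of $\hat c\,\psi_n$ over the $T$ rollouts, each evaluated at its own length $n$. Set

$$
y=-\mathrm{clip}(\hat F/\tau),\qquad L_n=1+y\psi_n,
$$

where clip is the projection onto $[-1,1]$. The new policy is

$$
\pi^+(a_n\mid s_0,a_0,\dots,s_n)\ \propto\ (L_{n+1})_+\,\pi_\theta(a_n|s_n). \tag{6}
$$

If the normalizing constant is zero, $\pi^+$ follows $\pi_\theta$.

No tensor has to be formed. The numbers $\langle S_{n,k},z^{\otimes k}\rangle$ are the Taylor coefficients of (4) along the single direction $z$. The memory of $\pi^+$ thus consists of $m$ complex numbers and a step counter. For log-linear policies with action set $\mathbb A$, one step takes $O(|\mathbb A|(\nu+m^2))$ arithmetic operations.

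### 4.2 ANALYSIS

We analyze the two phases in turn and then combine them. The proofs are in Appendix B. The first result does not use (P).

**Theorem 1.** *There is a random parameter $v\in\Theta$, jointly distributed with $\theta_K$, such that*

$$
\mathbb EJ(v)\le J^\circ\qquad\text{and}\qquad\mathbb E\|v-\theta_K\|^{2d}\le r^{2d},\qquad\text{where}\quad r^2=\frac{16d^2(d+1)G^2}{\hat\sigma^2N}.
$$

The bound on $\mathbb EJ(v)$ has no regret term. Under (A), the iterates need not converge to the point $u$ of Lemma 1, because the losses depend arbitrarily on the current policy. However, (2) allows them to stay far from $u$ only if they outperform $J^\circ$ on average. The proof constructs $v$ by moving nearby iterates to $u$ and leaving distant ones in place.

The learner does not know $v$. The next result lets it compete with $v$ anyway.

**Proposition 1.** *Assume (P). Let $\theta,v\in\Theta$, $x=|v-\theta|/\rho$ and $q\in(0,1]$. The policy $\pi^+$ constructed at $\theta$ satisfies*

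$$
(1-q)\bar J(\theta)+q\,\mathbb E\bar J(\pi^+)\le\bar J(v)+\frac{4x^2}q\sqrt{\frac mT}+2\exp\Big(-\frac{q^2}{256x^2}\Big)+9\cdot2^{-m},
$$

*where the exponential is zero if $x=0$.*

The statistical error is quadratic in $x$, whereas a standard estimation bound would give $x/\sqrt T$. For intuition, suppose that the cost has slope $F$ along some direction. A comparator at distance $x$ gains $x|F|$. The clipped step gains about $\min\{|F|,F^2\sqrt T\}$ in expectation. For small $x$, the difference is at most of order $x^2/\sqrt T$, whatever the value of $F$.

Combining the two results gives our main theorem.

**Theorem 2.** *Assume (P), and either (A) or (B). Let*

$$
\zeta=\frac{r^2}{\rho^2}=\frac{576\,d^2(d+1)\,m^3h\,B^2G^2}{\hat\sigma^2N}.
$$

*The output $\hat\pi$ of Algorithm 1 satisfies*

$$
\mathbb EJ(\hat\pi)\le J^\circ+\Delta^++(1-q)\,\mathbb E\big[J(\pi')-J(\theta_K)\big], \tag{7}
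$$

*where*

$$
\Delta^+=\frac1{1-\gamma}\left[\frac{4\zeta}q\sqrt{\frac mT}+2\Big(\frac{256\,d\,\zeta}{q^2}\Big)^d+9\cdot2^{-m}\right].
$$

*In particular, let $q\ge1/2$ and $d=m=\max\{4,\lceil\log_2(NT)\rceil\}$. There is an absolute constant $c_1$ such that, if $N\ge c_1m^8B^2G^2/(\hat\sigma^2(1-\gamma))$, then*

$$
\Delta^+\le\frac{c_1m^{15/2}B^2G^2}{\hat\sigma^2(1-\gamma)^2\,N\sqrt T}+\frac{11}{(1-\gamma)NT}. \tag{8}
$$

We note three consequences, treating the problem constants as fixed.

- **Equal budgets.** With $q=1$ and $T=N$, the excess cost is $\tilde O(N^{-3/2})$. Accuracy $\varepsilon$ needs $\tilde O(\varepsilon^{-2/3})$ oracle calls and rollouts in total, whereas (1) needs order $\varepsilon^{-1}$.
- **Few expert queries.** With $q=1$ and $T=\lceil\varepsilon^{-2}\rceil$, excess cost $O(\varepsilon)$ needs only $N=O(\log^8(1/\varepsilon))$ imitation rounds.
- **Improvement over the expert.** Suppose that step 4 runs policy gradients. Then $\mathbb E[J(\pi')-J(\theta_K)]$ is the quantity bounded by the noise and descent sums in Theorem 2 of Cheng et al. (2018). Inequality (7) retains any fixed fraction $1-q$ of that progress.

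Theorem 1 also gives an improvement when the output must have the form $\pi_\theta$. For this we use the cubic step of Nesterov and Polyak (2006), and we do not need (P).

**Corollary 1.** *Suppose that $\nabla^2J$ is $\beta_2$-Lipschitz on $\mathbb R^\nu$. Let $\hat g$ and $\hat H$ satisfy $\mathbb E|\hat g-\nabla J(\theta_K)|^2\le\epsilon_1^2$ and $\mathbb E\|\hat H-\nabla^2J(\theta_K)\|_{\rm op}^3\le\epsilon_2^3$. Put $M=\beta_2/2+\epsilon_1/r^2+\epsilon_2/r>0$ and*

$$
\theta^+=\theta_K+\arg\min_{\delta\in\mathbb R^\nu}\ \Big\{\langle\hat g,\delta\rangle+\tfrac12\langle\delta,\hat H\delta\rangle+M|\delta|^3\Big\}.
$$

*Then $\mathbb EJ(\theta^+)\le J^\circ+\beta_2r^3+4\epsilon_1r+3\epsilon_2r^2$.*

For Monte Carlo estimates with $\epsilon_1,\epsilon_2=O(T^{-1/2})$, the excess cost is $O(N^{-3/2}+1/\sqrt{NT})$.

## 5 LOWER BOUNDS

An *$(N,T)$-learner* makes at most $N$ calls to the imitation oracle and runs at most $T$ fully observed episodes. It may choose its queries and policies adaptively, in any order, with unlimited computation. It knows the policy class and sees the expert only through the oracle. The proof of the next theorem is in Appendix C.

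**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in[1/2,1)$ and $T\ge N\ge1/(1-\gamma)$. For each statement below, there is a finite family of problems satisfying both (A) and (B), with $\sigma=1/2$ and $G=3$, for which the statement holds.*

1. *Condition (P) holds with $B=9$. Every $(N,T)$-learner has, on some problem,*
$$\mathbb EJ(\hat\pi)-J^\circ\ge\frac{c_0}{(1-\gamma)^2N\sqrt T}.$$
2. *Condition (P) holds with $B=9$, and $J^\circ=J(\pi^*)$. Every $(N,T)$-learner whose output has the form $\pi_\theta$ has, on some problem,*
$$\mathbb EJ(\hat\pi)-J^\circ\ge\frac{c_0}{(1-\gamma)\sqrt{NT}}.$$
3. *The policies $\pi_\theta$ are deterministic, $J$ is smooth, and $J^\circ=J(\pi^*)$. The bound of part 2 holds for every $(N,T)$-learner.*

Part 1 matches (8) in $N$, $T$ and $1-\gamma$, up to logarithms. At $T=N$, parts 2 and 3 show that the rate $1/N$ cannot be improved within the policy class, or without a condition such as (P). Part 2 also matches the rate of Corollary 1 for $N\le T\le N^2$.

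## 6 RELATED WORK

The closest work is Cheng et al. (2018). The imitation phase, the switching distribution and the weighted telescoping argument are theirs. Polynomially weighted averaging also appears in Lacoste-Julien et al. (2012). Our proof of Theorem 1 telescopes a nonlinear function of the Bregman divergence and uses the result to construct a coupling.

Later analyses of first-order online IL retain a term of order at least $1/N$ when gradients are noisy. Cheng et al. (2019) accelerate the deterministic part of the error with predictive models. Yan et al. (2021) obtain $\tilde O(1/N+\sqrt{\xi/N})$ for smooth nonnegative convex losses, where $\xi$ is the class bias. Without cost feedback, Rajaraman et al. (2020) obtain an expected rate of $\tilde O(1/N)$ in tabular problems. For general realizable classes, Foster et al. (2024) obtain $1/N$ for deterministic experts and $1/\sqrt N$ for stochastic ones.

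Among methods that also interact with the environment, Tiapkin et al. (2024) prove a tradeoff of order $1/\sqrt{NT}$ for near-optimal experts in tabular and linear MDPs. Zhou et al. (2026) prove $\tilde O(1/N+1/T)$ for a regularized adversarial imitation gap. Both results hold with high probability, use demonstrations in place of gradients, and rest on assumptions different from ours. Our guarantee, like LOKI's, is in expectation. To our knowledge, the rate $1/(N\sqrt T)$ is new.

The reinforcement step draws on several known ideas. Linearity of a payoff in the probabilities of action sequences underlies the sequence form of games (von Stengel, 1996). Shalev-Shwartz et al. (2011) lift a nonconvex class into a linear one and learn it improperly. Tang et al. (2020) use higher-order expansions in policy optimization. The maps $\chi_k$ are random polynomial features (Kar and Karnick, 2012), and their orthogonality is that of Bargmann (1961).

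## 7 CONCLUSION

LOKI's regret term can be viewed as a small displacement from a policy with no regret. One clipped step in the space of likelihood ratios corrects this displacement and attains the minimax rate $\tilde\Theta(1/(N\sqrt T))$. We have not optimized the constants or the logarithmic factors, which are large, and we have not evaluated the method experimentally.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

For every $u\in\Theta$, strong convexity gives

$$
l_\theta(\theta)-l_\theta(u)+\sigma D_R(u\|\theta)\le\langle\nabla l_\theta(\theta),\theta-u\rangle. \tag{9}
$$

Under (B), this proves (2) with $\kappa=0$.

Under (A), consider the sets $\{x\in\Theta:l_\theta(x)\le\epsilon^w_{\rm class}\}$, one for each $\theta\in\Theta$. They are compact by strong convexity. For finitely many $\theta_i$, the minimax theorem over the simplex of weights gives

$$
\min_{x\in\Theta}\max_il_{\theta_i}(x)=\max_w\min_{x\in\Theta}\sum_iw_il_{\theta_i}(x)\le\epsilon^w_{\rm class}.
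$$

So every finite subfamily intersects, and all the sets share a point $u$. Applying (A) at $u$ gives $J(u)\le J^\circ$. With $\kappa=(1-\gamma)/C_{\pi^*}$, applying (A) at $\theta$ gives

$$
\kappa(J(\theta)-J^\circ)\le l_\theta(\theta)-\epsilon^w_{\rm class}\le l_\theta(\theta)-l_\theta(u).
$$

Together with (9), this proves (2). ∎

### A.2 Proof of Lemma 2

For a power series $Q(\delta)=\sum_{k\ge0}\langle Q_k,\delta^{\otimes k}\rangle$ with symmetric coefficients, let $[Q]_t=\sum_k|Q_k|t^k$. This norm is submultiplicative, because $|Q_j\otimes Q'_k|=|Q_j||Q'_k|$ and symmetrization is a contraction. Write $\Delta=f_{\theta+\delta}-f_\theta$.

*Softmax policies.* Take $t=1/(6b)$. For each action $a$ we have $[\Delta_a]_t\le1/5$, so $V_a=e^{\Delta_a}-1$ satisfies $[V_a]_t\le1/4$. Let $\bar V=\mathbb E_{a\sim\pi_\theta}V_a$. The likelihood ratio minus one equals $(V_a-\bar V)/(1+\bar V)$, whose norm is at most $\frac12\cdot\frac43<1$. Hence $|U_k|\le(6b)^k$.

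*Gaussian policies.* With $\xi=a-f_\theta(s)$ standard normal, the likelihood ratio is

$$
Q=\exp\Big(\sum_j\xi_j\Delta_j-\frac12\sum_j\Delta_j^2\Big).
$$

Take $t=1/(2b\sqrt p)$ and $\alpha_j=[\Delta_j]_t$, so that $\sum_j\alpha_j\le1/\sqrt p$. Then $[Q]_t\le\exp(\sum_j\alpha_j|\xi_j|+\frac1{2p})$. By convexity,

$$
\mathbb E\exp\Big(p\sum_j\alpha_j|\xi_j|\Big)\le\mathbb Ee^{\sqrt p|\xi_1|}\le2e^{p/2}.
$$

Thus $\|[Q]_t\|_{L^p}\le\sqrt2e^{3/4}<3$, and $\|U_k\|_{L^p}\le3t^{-k}\le(6b\sqrt p)^k$.

In both cases, the series converge absolutely for $|\delta|\le1/(12b)$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

Take $u$ and $\kappa$ from Lemma 1. Write $D_n=D_R(u\|\theta_n)$ and $X_n=J(\theta_n)-J^\circ$. For $\lambda>0$, define

$$
\omega(x)=\min\{1,\lambda x^{d-1}\},\qquad\Psi(x)=\int_0^x\omega(t)\,dt\le x\,\omega(x).
$$

We first prove a regret bound weighted by $\omega$.

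**Lemma 3.** *Let $x_*=r^2/2$. For every $\lambda>0$,*

$$
\kappa\,\mathbb E[\omega(D_K)X_K]\le\tfrac34\hat\sigma\big(\lambda x_*^d-\mathbb E[\omega(D_K)D_K]\big).
$$

*Proof.* The standard mirror descent inequality (Nemirovski et al., 2009, Lemma 2.1) states that

$$
D_{n+1}\le D_n+Z_n,\qquad Z_n=-\eta_n\langle g_n,\theta_n-u\rangle+\tfrac12\eta_n^2G^2.
$$

Since $\|\theta_n-u\|^2\le2D_n$, induction shows that each $D_n$ is a bounded random variable.

Let $x_n=8d^2\eta_nG^2/\hat\sigma$ and $\bar D=\max\{D_n,x_n\}$. Because $\eta_n\hat\sigma\le1$, we have $8d^2\eta_n^2G^2\le\bar D$. Therefore

$$
|Z_n|\le\eta_nG\sqrt{2\bar D}+\tfrac12\eta_n^2G^2\le1.6\,\eta_nG\sqrt{\bar D}\le\bar D/d.
$$

We now bound $\omega'(x)$ for almost every $x$ between $D_n$ and $D_n+Z_n\ge0$.

- If $D_n\ge x_n$, put $\bar\omega=\omega(D_n)$. Then $|x-D_n|\le D_n/d$, so $\omega(x)\le e\bar\omega$. Hence $\omega'(x)\le(d-1)\omega(x)/x\le ed\bar\omega/\bar D$.
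- If $D_n<x_n$, put $\bar\omega=\lambda x_n^{d-1}$. Then $x\le(1+1/d)x_n$. Hence $\omega'(x)\le(d-1)\lambda x^{d-2}\le ed\bar\omega/\bar D$.

In both cases, $\omega(D_n)\le\bar\omega$ and $x_n\bar\omega\le D_n\omega(D_n)+\lambda x_n^d$. Monotonicity of $\Psi$ and Taylor's theorem give

$$
\Psi(D_{n+1})\le\Psi(D_n)-\eta_n\omega(D_n)\langle g_n,\theta_n-u\rangle+\big(\tfrac12+1.28\,ed\big)\eta_n^2G^2\bar\omega .
$$

The last term is at most

$$
4d\eta_n^2G^2\bar\omega=\frac{\eta_n\hat\sigma x_n\bar\omega}{2d}\le\eta_n\hat\sigma\Big(\frac{D_n\omega(D_n)}4+\frac{\lambda x_n^d}{2d}\Big).
$$

Let $\mathbb E_n$ denote expectation given the past. Apply (2), and use $\sigma D_n\omega(D_n)\ge\hat\sigma\Psi(D_n)+\hat\sigma D_n\omega(D_n)$. After multiplying by $\hat\sigma W_n$, we obtain

$$
w_n\omega(D_n)\big(\kappa X_n+\tfrac34\hat\sigma D_n\big)\le\hat\sigma W_{n-1}\Psi(D_n)-\hat\sigma W_n\mathbb E_n\Psi(D_{n+1})+\frac{\hat\sigma\lambda w_nx_n^d}{2d}.
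$$

Take expectations, sum over $n\le N$ and divide by $W_N$. The terms in $\Psi$ telescope to a nonpositive number, since $W_0=0$. Finally, $W_n\ge n^{d+1}/(d+1)$ implies $x_n\le x_*N/n$. Hence

$$
\frac1{2dW_N}\sum_{n\le N}w_nx_n^d\le\frac{d+1}{2d}x_*^d\le\frac34x_*^d.\qquad∎
$$

**Proof of Theorem 1.** Define

$$
\Phi(\lambda)=\frac{\mathbb E[\omega(D_K)D_K]}\lambda=\mathbb E\min\{D_K/\lambda,\,D_K^d\}.
$$

This function is continuous. It tends to $\mathbb ED_K^d$ as $\lambda\to0$, and to $0$ as $\lambda\to\infty$.

If $\mathbb ED_K^d\le x_*^d$, then $v=u$ has both required properties. This case always applies when $\kappa=0$, because Lemma 3 then gives $\Phi(\lambda)\le x_*^d$ for all $\lambda$.

Otherwise $\kappa>0$, and we can choose $\lambda$ with $\Phi(\lambda)=x_*^d$. Lemma 3 gives $\mathbb E[\omega(D_K)X_K]\le0$. Given $\theta_K$, let $v=\theta_K$ with probability $\omega(D_K)$, and let $v=u$ otherwise. Since $J(u)\le J^\circ$,

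$$
\mathbb EJ(v)-J^\circ\le\mathbb E[\omega(D_K)X_K]\le0.
$$

On the event $\omega(D_K)<1$, we have $D_K^d=\min\{D_K/\lambda,D_K^d\}$. Thus

$$
\mathbb E\|v-\theta_K\|^{2d}\le2^d\,\mathbb E\big[D_K^d\,\mathbf 1\{\omega(D_K)<1\}\big]\le2^d\Phi(\lambda)=r^{2d}.\qquad∎
$$

### B.2 Proof of Proposition 1

We use two known inequalities, both valid for $p\ge2$.

- **Martingale inequality** (Ricard and Xu, 2016; see also Huang et al., 2022, Section 4). Martingale differences $Y_i$ in a Euclidean space satisfy $\|\sum_iY_i\|_{L^p}^2\le(p-1)\sum_i\|Y_i\|_{L^p}^2$.
- **Hypercontractivity** (Janson, 1997, Chapter 5). A real polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies $\|Q\|_{L^p}\le(p-1)^{k/2}\|Q\|_{L^2}$.

We also need an isometry. For real symmetric tensors $S,S'$ of orders $k,j\ge1$,

$$
\mathbb E_z[\chi_k(S)\chi_j(S')]=\begin{cases}\langle S,S'\rangle&\text{if }j=k,\\0&\text{otherwise.}\end{cases} \tag{10}
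$$

To verify it, write $\langle S,z^{\otimes k}\rangle=\sum_\alpha\frac{k!}{\alpha!}S_\alpha z^\alpha$, summing over multi-indices of degree $k$. For nonzero multi-indices, $\mathbb E[z^\alpha\bar z^\beta]=\alpha!\,\mathbf 1\{\alpha=\beta\}$ and $\mathbb E[z^\alpha z^\beta]=0$. Now apply $2\,\mathrm{Re}\,Q\ \mathrm{Re}\,Q'=\mathrm{Re}(QQ'+Q\overline{Q'})$.

In the rest of this proof, trajectories follow $\pi_\theta$. We write $S_k$ and $\psi$ for $S_{n,k}$ and $\psi_n$ at the random length of a fresh rollout. Let $F(z)=\mathbb E[\hat c\,\psi\mid z]$ and $\Lambda=2Bm\sqrt h$.

**Lemma 4.** *For each $k\ge1$, the sequence $(S_{n,k})_n$ is a martingale, and $\|S_{n,k}\|_{L^m}\le\Lambda^k$ for all $n$. Moreover, $\|\psi\|_{L^m}\le1/2$, jointly over $z$ and the rollout.*

*Proof.* Integrating the expansion in (P) over $a$ shows that $\mathbb E[U_k(s,a)\mid s]=0$. With $S_{n,0}=1$, we have for $n<h$

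$$
S_{n+1,k}-S_{n,k}=\sum_{j=1}^k\mathrm{Sym}\big(S_{n,k-j}\otimes U_j(s_n,a_n)\big).
$$

This increment has mean zero given the history and $s_n$. For $n\ge h$, the increment is zero.

We argue by induction on $k$. By conditioning on the history and $s_n$, the $L^m$ norm of each increment is at most

$$
\sum_{j=1}^k\Lambda^{k-j}(B\sqrt m)^j\le\Lambda^k\sum_{j\ge1}(2\sqrt{mh})^{-j}\le\frac{\Lambda^k}{\sqrt{mh}}.
$$

There are at most $h$ nonzero increments, so the martingale inequality gives $\|S_{n,k}\|_{L^m}\le\Lambda^k$.

Applying hypercontractivity and (10) conditionally on the rollout gives $\|\chi_k(S_k)\|_{L^m}\le(\sqrt m\Lambda)^k$. Since $\rho\sqrt m\Lambda=1/3$, we get $\|\psi\|_{L^m}\le\sum_{k\ge1}3^{-k}=1/2$. ∎

The next lemma controls the effect of taking positive parts in (6).

**Lemma 5.** $\mathbb E\bar J(\pi^+)\le\bar J(\theta)+\mathbb E[yF]+2^{-m}$.

*Proof.* Fix $y$ and $z$. Let $\tilde L_n$ be the likelihood ratio of the first $n$ steps under $\pi^+$, relative to $\pi_\theta$. We claim that $\tilde L_n\le(L_n)_+$. Both sides equal $1$ at $n=0$.

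Let $\mathcal Z$ be the normalizing constant in (6). The mean of $L_{n+1}$ over $a_n\sim\pi_\theta(\cdot|s_n)$ is $L_n$, so Jensen's inequality gives $\mathcal Z\ge(L_n)_+\ge\tilde L_n$. If $\mathcal Z>0$, then

$$
\tilde L_{n+1}=\tilde L_n(L_{n+1})_+/\mathcal Z\le(L_{n+1})_+.
$$

If $\mathcal Z=0$, then $\tilde L_{n+1}=\tilde L_n=0$. This proves the claim.

Since $0\le\hat c\le1$, it follows that

$$
\bar J(\pi^+)\le\mathbb E[\hat c\,(1+y\psi)_+\mid y,z]\le\bar J(\theta)+yF(z)+\mathbb E[(1+y\psi)_-\mid y,z].
$$

As $|y|\le1$, we have $(1+y\psi)_-\le|\psi|^m$. Lemma 4 completes the proof. ∎

The last lemma is the source of the quadratic dependence on distance.

**Lemma 6.** *Let $F\in\mathbb R$, let $\xi$ have mean zero, and let $y=-\mathrm{clip}((F+\xi)/\tau)$. For every $t\in[0,1/4]$,*

$$
\mathbb E[y]F+t|F|\le\frac{\tau t^2}4+3\,\mathbb E\big[|\xi|\,\mathbf 1\{|\xi|>\tau/4\}\big].
$$

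*Proof.* Suppose first that $|F|\le\tau/2$. Clipping changes $(F+\xi)/\tau$ by at most $(|\xi|/\tau)\mathbf 1\{|\xi|>\tau/2\}$. Hence

$$
\mathbb E[y]F\le-F^2/\tau+\tfrac12\mathbb E\big[|\xi|\mathbf 1\{|\xi|>\tau/2\}\big].
$$

The claim follows from $t|F|-F^2/\tau\le\tau t^2/4$.

Otherwise, by symmetry, assume that $F>\tau/2$. Then $(y+t)F\le0$ unless $F+\xi<\tau/4$. On that event, $|\xi|>F/2>\tau/4$ and $(y+t)F\le5F/4\le3|\xi|$. ∎

**Proof of Proposition 1.** If $x^2>1/2$, the exponential term, with its factor $2$, exceeds $1$, and the claim is immediate. Assume that $x^2\le1/2$ and put $\delta=v-\theta$. Then $\Lambda|\delta|\le1/2$ and $|\delta|\le1/(2B)$.

*The comparator's cost.* The product in (4) is the likelihood ratio of the policy that follows $\pi_v$ for $h$ steps and $\pi_\theta$ afterwards. Its normalized cost is within $\gamma^h\le2^{-m}$ of $\bar J(v)$. By Lemma 4, the terms of degree above $m$ in (4) have total $L^1$ norm at most $\sum_{k>m}2^{-k}=2^{-m}$.

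Define

$$
\phi(z)=\sum_{k=1}^m\chi_k\big((\delta/\rho)^{\otimes k}\big).
$$

By (10), $\mathbb E[F\phi]=\sum_{k=1}^m\langle\mathbb E[\hat cS_k],\delta^{\otimes k}\rangle$ and $\mathbb E\phi^2=\sum_{k=1}^mx^{2k}\le2x^2\le1$. Therefore

$$
\bar J(\theta)+\mathbb E[F\phi]\le\bar J(v)+2\cdot2^{-m}. \tag{11}
$$

*The size of $\phi$.* Let $w=\langle\delta,z\rangle/\rho$, so that $|w|^2$ is exponential with mean $x^2$. If $|w|\le q/8$, then $|\phi|\le\sqrt2|w|/(1-|w|)\le q/4$. The event $\mathcal B=\{|\phi|>q/4\}$ thus has probability at most $\exp(-q^2/(64x^2))$. By Hölder's inequality and $m\ge4$,

$$
\mathbb E[|F\phi|\mathbf 1_{\mathcal B}]\le\|F\|_{L^4}\|\phi\|_{L^2}\Pr(\mathcal B)^{1/4}\le\exp\Big(-\frac{q^2}{256x^2}\Big). \tag{12}
$$

*The sampling noise.* Given $z$, the variable $\xi=\hat F-F$ is an average of $T$ independent centered terms. Each term has unconditional $L^m$ norm at most $1$. The triangle and martingale inequalities give $\|\xi\|_{L^m}\le\min\{1,\sqrt{m/T}\}=\min\{1,\tau/8\}$. Hence

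$$
\mathbb E\big[|\xi|\mathbf 1\{|\xi|>\tau/4\}\big]\le\frac{\mathbb E|\xi|^m}{(\tau/4)^{m-1}}\le2^{1-m}. \tag{13}
$$

*Conclusion.* Apply Lemma 6 conditionally on $z$, with $t=|\phi|/q$ outside $\mathcal B$ and $t=0$ on $\mathcal B$. Multiply by $q$, average over $z$, and use (12) and (13):

$$
q\,\mathbb E[yF]-\mathbb E[F\phi]\le\frac{\tau x^2}{2q}+\exp\Big(-\frac{q^2}{256x^2}\Big)+6\cdot2^{-m}.
$$

Adding (11) and applying Lemma 5 proves the proposition. ∎

### B.3 Proof of Theorem 2

By construction,

$$
\mathbb EJ(\hat\pi)=(1-q)\mathbb EJ(\theta_K)+q\,\mathbb EJ(\pi^+)+(1-q)\mathbb E[J(\pi')-J(\theta_K)].
$$

Take $v$ from Theorem 1. The reinforcement phase uses fresh randomness, so Proposition 1 applies conditionally on $(\theta_K,v)$, with $x=|v-\theta_K|/\rho$.

Theorem 1 gives $\mathbb Ex^{2d}\le\zeta^d$, and hence $\mathbb Ex^2\le\zeta$. Since $e^{-1/t}\le d!\,t^d\le(dt)^d$ for $t>0$,

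$$
\mathbb E\exp\Big(-\frac{q^2}{256x^2}\Big)\le\Big(\frac{256\,d\,\zeta}{q^2}\Big)^d.
$$

Together with $\mathbb EJ(v)\le J^\circ$, these bounds prove (7).

For (8), use $h\le2m/(1-\gamma)$ and $d=m$ to get $\zeta=O\big(m^7B^2G^2/(\hat\sigma^2(1-\gamma)N)\big)$. For a large enough $c_1$, the condition on $N$ gives $256d\zeta/q^2\le1/2$. The last two terms in the bracket defining $\Delta^+$ then sum to at most $11\cdot2^{-m}\le11/(NT)$. ∎

### B.4 Proof of Corollary 1

Let $e_1$ and $e_2$ be the norms of the gradient and Hessian errors. Let $Q(\delta)=\langle\hat g,\delta\rangle+\frac12\langle\delta,\hat H\delta\rangle$. Taylor's theorem, Young's inequality and $M\ge\beta_2/2$ give

$$
|J(\theta_K+\delta)-J(\theta_K)-Q(\delta)|\le e_1|\delta|+\frac{e_2}2|\delta|^2+\frac{\beta_2}6|\delta|^3\le M|\delta|^3+E,
$$

where $E=\frac23e_1^{3/2}M^{-1/2}+\frac16e_2^3M^{-2}$. Apply this bound at $\theta^+-\theta_K$ and at $v-\theta_K$. By the definition of $\theta^+$,

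$$
J(\theta^+)\le J(v)+2M|v-\theta_K|^3+2E.
$$

Theorem 1 gives $\mathbb E|v-\theta_K|^3\le r^3$, and the choice of $M$ gives $2\,\mathbb E[E]\le\frac43\epsilon_1r+\frac13\epsilon_2r^2$. Taking expectations proves the claim. ∎

## C Proof of Theorem 3

Each problem has a hidden sign $\varsigma\in\{\pm1\}$ that determines both the expert's bias and the dynamics. We first construct an imitation oracle that conceals this sign. We then bound what the episodes reveal about it.

**Policies.** Write $\theta=(x,t)\in\mathbb R^k\times\mathbb R$, where $k$ will be large. Let $\Theta$ be the unit ball and $R=\frac12|\cdot|^2$.

In parts 1 and 2, an action is a pair $(j,a)\in\{0,\dots,k\}\times\{\pm1\}$. The policy is softmax with logits $x_j+at$, where $x_0=0$. Lemma 2 gives (P) with $B=9\ge6\sqrt2$. In part 3, the action is $\theta$ itself, and we put $a=\tanh t$.

In every case, the action distribution determines $\theta$, and $a$ has mean $\tanh t$. Only $a$ will affect the dynamics.

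**Losses and oracle.** Fix a smooth function $\varphi(x,t)=t\,\upsilon(|x|^2+t^2)$, where $\upsilon=1$ on $[0,1/4]$ and $\upsilon=0$ on $[1,\infty)$. Its first two derivatives are bounded independently of $k$. Choose an absolute constant $\beta\in(0,1/2)$ such that $\beta|\nabla\varphi|\le1$ and $\beta\|\nabla^2\varphi\|_{\rm op}\le1/2$.

Let $\alpha=1/(4\sqrt N)$. For a hidden vector $w\in\{\pm\alpha/\sqrt k\}^k$, use the same loss in every round:

$$
l(\theta)=\frac12|\theta-(w,0)|^2-\varsigma\beta\,\frac{\alpha^2}4\,\varphi\Big(\frac{\theta-(w,0)}{\alpha/2}\Big)+\text{const}.
$$

This loss is $\frac12$-strongly convex and is minimized at $u=(w,\varsigma\beta\alpha/2)$. Choose the constant so that $l(u)=0$. Then $l(\theta)\ge\frac14|\theta-u|^2$.

The expert is $\pi_u$, so (B) holds. Under the expert, $a$ has mean $\varsigma b$, where

$$
b=\tanh(\beta\alpha/2),\qquad\frac\beta{16\sqrt N}\le b\le\frac1{16\sqrt N}.
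$$

At each call, the oracle draws $Y\in\{\pm1/\sqrt k\}^k$ with independent coordinates and mean $w$. It returns $g=\nabla l(\theta)+(w-Y,0)$. This estimate is unbiased, and $|g|\le3$.

**The oracle conceals the sign.** Draw $w$ uniformly. Call a query $(x,t)$ a *hit* if $|x-w|<\alpha/2$. At any other query, the oracle returns $\theta-(Y,0)$.

Let $\mathbb Q_\varsigma$ be the experiment in which the oracle always returns $\theta-(Y,0)$. It can be coupled with the true experiment until the first hit. Let $\mathbb Q^0_\varsigma$ be the further modification in which the $N$ vectors $Y$ are uniform. The likelihood ratio of $\mathbb Q_\varsigma$ to $\mathbb Q^0_\varsigma$ has second moment $(1+\alpha^2)^{Nk}\le e^{k/16}$.

Under $\mathbb Q^0_\varsigma$, the queries are independent of $w$, because the dynamics below do not depend on $w$. A hit requires $x_jw_j\le0$ for fewer than $k/4$ coordinates. By Hoeffding's inequality, each query is a hit with probability at most $e^{-k/8}$. The Cauchy–Schwarz inequality now gives

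$$
\mathbb Q_\varsigma(\text{some query is a hit})\le\sqrt N\,e^{-k/32}.
$$

Since $J$ is bounded, we can take $k$ so large that passing to $\mathbb Q_\varsigma$ changes every learner's expected cost by an arbitrarily small amount. It therefore suffices to prove the bounds under $\mathbb Q_\varsigma$, averaged over a uniform sign $\varsigma$.

**Dynamics.** Let $n=\lfloor1/(1-\gamma)\rfloor\ge2$. For the first $n$ steps, the cost is zero and the state records $\mathbf a=(a_0,\dots,a_{n-1})$. The process then enters one of two absorbing states. With probability $\frac12+f_\varsigma(\mathbf a)$, this state costs $1$ per step. Otherwise it costs $0$. Thus

$$
J(\pi)=\Gamma\Big(\frac12+\mathbb E^\pi f_\varsigma\Big),\qquad\frac1{4(1-\gamma)}\le\Gamma=\frac{\gamma^n}{1-\gamma}\le\frac1{1-\gamma}.
$$

Suppose that $|f_\pm|\le1/4$ and $|f_+-f_-|\le2\varepsilon$. Each episode then contributes at most $64\varepsilon^2/3$ to the KL divergence between $\mathbb Q_+$ and $\mathbb Q_-$. Oracle calls contribute nothing. The chain rule and Pinsker's inequality give

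$$
\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le4\varepsilon\sqrt T. \tag{14}
$$

**Part 1.** Put $\vartheta=n^{-1/2}$ and $V(\mathbf a)=\sin(\vartheta\sum_ia_i)$. Under the expert, $V$ has mean $\varsigma b'$, where

$$
b'=\mathrm{Im}\,(\cos\vartheta+\mathrm i\,b\sin\vartheta)^n.
$$

The modulus of this power is at least $(1-\frac1{2n})^n\ge1/2$. Its argument $n\arctan(b\tan\vartheta)$ lies in $[b\sqrt n,\,2b\sqrt n]$, and $2b\sqrt n\le1/8$ because $n\le N$. Hence $b'\ge b\sqrt n/4$.

Take $f_\varsigma=-\varsigma\varepsilon V$ with $\varepsilon=b'/(8\sqrt T)$. Let $\bar V\in[-1,1]$ be the mean of $V$ under the returned policy. This is a function of that policy alone, so (14) gives

$$
\mathbb E[\varsigma\bar V]\le\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le b'/2.
$$

Therefore

$$
\mathbb E[J(\hat\pi)-J(\pi^*)]=\Gamma\varepsilon\big(b'-\mathbb E[\varsigma\bar V]\big)\ge\frac{\Gamma b'^2}{16\sqrt T}=\Omega\Big(\frac1{(1-\gamma)^2N\sqrt T}\Big).
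$$

It remains to arrange (A). Let $L$ be a Lipschitz constant of $J$ on $\Theta$ for both signs. For every $C>0$,

$$
J(\theta)-J(u)\le L|\theta-u|\le\frac C4|\theta-u|^2+\frac{L^2}C\le C\Big(l(\theta)+\frac{L^2}{C^2}\Big).
$$

Adding $L^2/C^2$ to $l$ changes no gradient. It makes (A) hold with $C_{\pi^*}=(1-\gamma)C$ and $J^\circ=J(\pi^*)+L^2/C$. For large $C$, the last term is less than half of the lower bound above. This proves part 1 with either definition of $J^\circ$.

**Parts 2 and 3.** Let $\mu=\frac1{16}\sqrt{N/T}$, and take

$$
f_\varsigma=\mu(a_0-\varsigma b)(a_1-\varsigma b)\quad\text{in part 2},\qquad f_\varsigma=\mu(a_0-\varsigma b)^2\quad\text{in part 3}.
$$

In both cases, $|f_\varsigma|\le1/4$, and (14) holds with $\varepsilon=2\mu b$. Hence $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le1/32$. Also,

$$
J(\theta)-J(\pi^*)=\Gamma\mu(\tanh t-\varsigma b)^2\le\frac{l(\theta)}{1-\gamma}.
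$$

So $J$ is smooth, and (A) holds with $C_{\pi^*}=1$ and $\epsilon^w_{\rm class}=0$.

In part 2, let $A=\tanh t$ for the returned parameter. In part 3, let $A$ be the value of $a_0$ in a fresh run of the returned policy. In both cases, the expected excess cost equals $\Gamma\mu\,\mathbb E(A-\varsigma b)^2$. The total variation bound gives $\Pr(\varsigma A\le0)\ge1/4$. The expected excess cost is therefore at least

$$
\frac{\Gamma\mu b^2}4=\Omega\Big(\frac1{(1-\gamma)\sqrt{NT}}\Big).
$$

Each bound holds on average over the finitely many pairs $(w,\varsigma)$, and hence for at least one pair. ∎
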